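# The Price of Diversity in Unsupervised Data Generation: A Perspective from Worst-Case Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised data generation trains several policies without rewards and, once a task is revealed, keeps the data of the best one. Its goal is minimal worst-case regret, but what it optimizes is a diversity objective. We study whether any diversity objective can achieve this goal. We construct one whose maximizers, in every environment, have regret within a factor $O(\log N)$ of the best $N$ policies, up to an additive $\delta$. It uses $O(N^3\log^3(1/\delta))$ policies, whatever the size of the state space. In dimension $n$, $O(Nn\log^2(1/\delta))$ policies attain the optimal regret itself, up to $\delta$. We also prove that extra policies are unavoidable. With three policies against three, every objective has an unbounded competitive ratio, and a constant ratio $C$ requires $N^{1+\Omega(1/C)}$ policies. Objectives that push policies apart in Wasserstein distance require exponentially many.

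## 1 Introduction

Offline reinforcement learning (RL) is limited by its data, which is often collected before the task is known. The UDG framework of He et al. (2025) trains $N$ policies without rewards, fills one buffer with each, and later selects the buffer of highest return. Their stated goal is minimal worst-case regret over tasks (their Equation 10). To avoid adversarial training, they maximize the smallest Wasserstein distance between policies instead (their Equation 12), and assume that little is lost.

Substitutions of this kind are common in unsupervised RL, and they exchange two different sorts of quantity. The regret of a set of policies depends on everything that the environment allows. Its diversity depends only on the occupancy measures of the set itself. We ask whether *any* function of the second sort can stand in for the first, and how many additional policies this costs.

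We make three contributions. First, we construct diversity objectives that compete with the best $N$ policies in every environment, at polynomial cost. Second, we prove lower bounds that hold for every diversity objective. Third, we show that the surrogate used by UDG has exponential cost. In the summary below, $R_N$ is the minimal worst-case regret of $N$ policies.

| Objective | Number of policies | Regret |
|---|---|---|
| Ours, any state space | $O(N^3\log^3(1/\delta))$ | at most $O(\log N)R_N+\delta$ |
| Ours, dimension $n$ | $O(Nn\log^2(1/\delta))$ | at most $R_N+\delta$ |
| Any, with $N=3$ | $3$ | can exceed any multiple of $R_3$ |
| Any, with $N$ large | up to $N^{1+1/(20C)}$ | can exceed $CR_N$ |
| Wasserstein separation | up to $e^{\varepsilon^2N/27}$ | can be $1/4$ or more while $R_N\le\varepsilon$ |

## 2 Related work

**Unsupervised RL.** Diversity is usually measured by mutual information (Eysenbach et al. 2019) or by Wasserstein distances (He et al. 2022). Eysenbach, Salakhutdinov and Levine (2022) show that mutual information can miss vertices of the occupancy polytope. Yang et al. (2024) show the same for the sum of Wasserstein distances. They recover all vertices by repeatedly maximizing the distance to the current convex hull, at a cost of one policy per vertex. These results concern particular objectives, and they do not compare with the best set of a given size.

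**Approximate convex hulls.** Minimizing regret amounts to approximating a convex set by the hull of a few of its points. In dimension $n$, hitting-set methods match the error $\varepsilon$ of the best $N$ points using $O(Nn\log N)$ points (Clarkson 1993; Blum, Har-Peled and Raichel 2016, Lemma 3.2). They use the optimal value of each task, which a diversity objective cannot see.

The closest guarantee we know for a rule of our type is Theorem 4.6 of Blum, Har-Peled and Raichel. In Euclidean space, the farthest-from-hull rule has error $O(\varepsilon^{1/3})$ with $O(N/\varepsilon^{2/3})$ points. Our error is linear in $\varepsilon$ and our bound holds in every norm, although their rule is computationally efficient and ours is not. Blum et al. (2018) prove lower bounds in the different model of one-pass streaming.

**Decision theory.** Minimax regret is known to violate independence of irrelevant alternatives (Chernoff 1954), whereas maximizing a fixed objective satisfies it. Our bounds measure the cost of that axiom when a set of policies is chosen.

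## 3 Preliminaries

Let $\mathcal X$ be the space on which rewards are defined, such as states or state-action pairs. We take it to be a compact metric space of diameter at most one. A policy is represented by its normalized discounted occupancy measure $x$ on $\mathcal X$. Its normalized return for a reward $r$ is $r(x)=\int r\,dx$. Tasks are the 1-Lipschitz rewards, and
$$W_1(x,y)=\sup_r\,(r(x)-r(y))=:\|x-y\|.$$

Our upper bounds use only this structure. Fix a normed space $E$ and a convex set $\mathcal P\subset E$ of diameter at most one, translated to contain $0$. Tasks are the linear functionals of norm at most one. The main example is the set of all distributions on $\mathcal X$. Rewards that are linear in given features, and rewards in a kernel ball, are also covered.

An **environment** is a nonempty compact convex set $K\subset\mathcal P$, the set of achievable occupancy measures. Every such set of distributions comes from an MDP: the agent picks an action $x\in K$ and moves to an absorbing state drawn from $x$. The first step only translates the set and rescales it by the discount factor, so we ignore it.

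The **worst-case regret** of a finite tuple $A$ in $K$ is
$$\operatorname{Reg}_K(A)=\sup_{\|r\|\le1}\Big(\max_{x\in K}r(x)-\max_{x\in A}r(x)\Big)=\max_{x\in K}\operatorname{dist}(x,\operatorname{conv}A).\tag{1}$$
The second equality follows from the separation theorem. The **minimal worst-case regret** is
$$R_N(K)=\min_{B\in K^N}\operatorname{Reg}_K(B).$$
This is Equation 10 of He et al. (2025), with the actual return gap of the selected policy as the loss. The covering radius in their Equation 11 is an upper bound on it.

**Definition 3.1.** A *diversity objective on $M$ policies* is a function $F$ from $\mathcal P^M$ to a totally ordered set that attains its maximum on $K^M$ for every environment $K$.

The function may depend on the task class and on parameters such as $N$, but not on $K$. The definition includes mutual information, minimum and total distance, and determinants. Through lexicographic orders, it also includes greedy rules that train policies one after another.

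## 4 Diversity in place of an adversary

### 4.1 Reaching the minimal worst-case regret

**Theorem 4.1.** Let $N\ge2$ and $0<\delta\le1/2$. In each case below there is a real-valued diversity objective on $M$ policies such that the stated bound holds for every environment $K$ and every maximizer $A\in K^M$. All implied constants are absolute.

**(a)** In any normed space, $M=O(N^3\log^3(1/\delta))$ and
$$\operatorname{Reg}_K(A)\le O(\log N)\,R_N(K)+\delta.$$

**(b)** If $\mathcal P$ has dimension at most $n$, then $M=O(Nn\log^2(1/\delta))$ and
$$\operatorname{Reg}_K(A)\le R_N(K)+\delta.$$

**(c)** If $E$ is a Hilbert space, then $M=O(N^2\log^3(1/\delta))$ and
$$\operatorname{Reg}_K(A)\le17R_N(K)+\delta.$$

The proof is in Appendix A. It rests on two ideas.

The first is that a maximizer certifies that everything ranked above it is infeasible. We order candidate occupancy measures so that each round has one of three outcomes. It solves many tasks, rules out many candidates, or locates a small set containing one of the unknown optimal policies.

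The second idea removes the dimension. We score a block of $N$ policies by the longest approximate martingale with large steps that ends in it. Entropy limits this length to $O(\log N)$. A block of maximal score cannot be split further into the optimal policies, so it must come close to some of them.

**Interpretation.** The objective is fixed before the environment is seen. It uses neither $R_N(K)$ nor the optimal return of any task. In particular, part (a) applies to Lipschitz tasks on any compact state space, with no dependence on its dimension or covering numbers.

### 4.2 The limits of diversity

The next two theorems hold for all objectives. The first concerns the setting of UDG, where the surrogate and the benchmark use the same number of policies.

**Theorem 4.2.** Let $\mathcal X$ have at least three points. For every diversity objective on three policies and every $C$, some environment $K$ has a maximizer $A$ with $\operatorname{Reg}_K(A)>C\,R_3(K)$.

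**Theorem 4.3.** Let $N$ exceed an absolute constant. Let $L\ge3$ and $k\ge2$ be integers with $L^k\le N^{1/3}$, and let $M\le LN/2$. Take $\mathcal X=[0,1]^T$ with the sup metric, where $T=\lfloor N^{3/2}\rfloor$. For every diversity objective on $M$ policies, some environment $K$ has a maximizer $A$ with
$$R_N(K)\le3N^{-2},\qquad \operatorname{Reg}_K(A)\ge(k-1)N^{-2}.$$
These environments all lie in one fixed affine space of dimension $T$.

**Interpretation.** Fix an integer $C\ge1$, and take $k=3C+2$ and $L=\lfloor N^{1/(3k)}\rfloor$. For large $N$, a guarantee of $CR_N+\delta$ with $\delta<N^{-2}$ then requires
$$M>N^{1+1/(20C)}.$$
Hence the factor $n$ in Theorem 4.1(b) cannot be replaced by $n^{o(1)}$. Taking $L$ constant shows that $O(N)$ policies always lose a factor $\Omega(\log N)$.

The usual objectives are much further from optimal.

**Theorem 4.4.** Let $0<\varepsilon\le1/4$ and $2\le M\le\exp(\varepsilon^2N/27)$. There are a finite $\mathcal X$, an environment $K$ and a tuple $A\in K^M$ with
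$$R_N(K)\le\varepsilon,\qquad\operatorname{Reg}_K(A)\ge1/4,$$
such that $A$ maximizes mutual information and every nondecreasing function of the pairwise $W_1$ distances. For the minimum distance and for the sum of distances, $A$ is the only maximizer up to order.

**Interpretation.** Take $\varepsilon=N^{-1/4}$. The UDG surrogate can have constant regret with $\exp(\sqrt N/27)$ policies. In the same environment, Theorem 4.1(a) gives regret $O(N^{-1/4}\log N)$ with $O(N^3\log^3N)$ policies.

Theorems 4.2–4.4 are proved in Appendix B.

### 4.3 The resulting procedure

The objective of Theorem 4.1(a) is maximized in stages, and a trained policy is never revised. It replaces the first step of UDG as follows.

> **Algorithm 1: Data generation with a staged diversity objective**
>
> 1. Set $V=\{0\}$. For each of the first $\lceil\log_2(17/\delta)\rceil$ scales $h=1,\frac12,\frac14,\dots$, repeat $6N$ times: train $N$ policies to maximize the score (3), and add their span to $V$.
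> 2. Discretize $V$ and its dual. Train further policies one at a time to maximize the rankings of Lemmas A.1 and A.2.
> 3. Fill one buffer with each policy.
> 4. When the task is revealed, select the buffer of highest return.

## 5 Discussion

### 5.1 Limitations

Theorem 4.1 determines what diversity objectives can achieve. It does not give an efficient training method. The scores are discontinuous, involve exponentially large nets, and are assumed to be maximized exactly.

Our regret is that of the selected behavioural policy. An offline learner may improve on that policy, and the lower bounds do not exclude this.

The exponents in Theorems 4.1 and 4.3 do not match. We also do not know whether the factor $\log N$ in part (a) can be removed with a larger polynomial number of policies.

### 5.2 Conclusion

Maximizing diversity can replace adversarial minimization of worst-case regret, at a polynomial cost in the number of policies. For a constant competitive ratio, a polynomial overhead is necessary for every objective. For objectives that only push pairs of policies apart, the cost is exponential.

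## Appendix A: Proof of Theorem 4.1

### A.1 Staged objectives

Divide the $M$ positions into blocks of fixed sizes. Give block $i$ a score $f_i\in\{0,\dots,Q\}$ that depends only on blocks $1,\dots,i$, and put
$$F=\sum_i(Q+1)^{-i}f_i.$$
In any maximizer of $F$ over $K^M$, each block maximizes its own score given the earlier blocks. Otherwise, improving block $i$ would gain at least $(Q+1)^{-i}$, which exceeds the largest possible loss from all later blocks.

It therefore suffices to describe a deterministic procedure that chooses each score from the earlier answers and succeeds whichever maximizers are returned. All scores below have a range bounded in advance. After the procedure halts, or after a history that no environment could produce, we use the score zero.

### A.2 A finite problem

Let $\mathcal Z$ be a known finite set and $\mathcal T$ a known finite set of real functions on it. Let $Y\subset\mathcal Z$ be nonempty and unknown. For $A\subset Y$, put
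$$\operatorname{reg}_Y(A)=\max_{t\in\mathcal T}\big(\max_Yt-\max_At\big).$$
A *query* specifies a ranking of $\mathcal Z$, with ties allowed, and receives a top-ranked element of $Y$.

**Lemma A.1.** Given $N$ and $\varepsilon\ge0$, there is a procedure with $O(N\log(2|\mathcal Z||\mathcal T|))$ queries that reports success or failure, with two properties:

- If it succeeds, its answers form a set $A$ with $\operatorname{reg}_Y(A)\le\varepsilon$.
- It succeeds whenever some $N$-tuple in $Y$ has regret at most $\varepsilon$.

The weight doubling below follows Littlestone (1988) and Clarkson (1993). The peeling and deletion steps let us use it without knowing $\max_Yt$.

*Proof.* Maintain a set $Z\supset Y$, positive weights $w$ on $Z$, and a set $O$ of open tasks. Initially $Z=\mathcal Z$, $w\equiv1$ and $O=\mathcal T$. For nonempty $Z'\subset Z$, write
$$\operatorname{cap}_t(Z')=\{z\in Z':t(z)\ge\max_{Z'}t-\varepsilon\}.$$

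At the start of a round, let $W=w(Z)$ and $Z_0=Z$. While $Z_i$ is nonempty and some $t_i\in\mathcal T$ satisfies
$$w(\operatorname{cap}_{t_i}(Z_i))\le W/(2N),$$
remove a maximizer $z_i$ of $t_i$ from $Z_i$ to obtain $Z_{i+1}$. Let $Z_*$ be the set that remains. This peeling uses no queries.

Now query the ranking $z_0\succ z_1\succ\cdots$, with all other elements tied last.

1. **Doubling.** If the answer is $z_i$, then $Y\subset Z_i$. Set $Z=Z_i$, double the weights on $\operatorname{cap}_{t_i}(Z_i)$, and end the round.

Otherwise $Y\subset Z_*$, and we set $Z=Z_*$. Call $z\in Z$ *useful* if $z\in\operatorname{cap}_t(Z)$ for at least $|O|/(4N)$ open tasks $t$. Make a second query that ranks the useful elements first.

2. **Closing.** If the answer $z$ is useful, close every task whose cap contains $z$.
3. **Deleting.** If it is not useful, then $Y$ contains no useful element. Delete all useful elements from $Z$.

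Report success when $O$ is empty. Report failure if this has not happened after $\lfloor6N\ln|\mathcal Z|+4N\ln|\mathcal T|\rfloor+1$ rounds.

A task closed by $z$ satisfies $t(z)\ge\max_Zt-\varepsilon\ge\max_Yt-\varepsilon$. This proves the first property.

For the second, let $b_1,\dots,b_N\in Y$ have regret at most $\varepsilon$, and put
$$\Phi=\sum_{j=1}^N\ln\frac{w(b_j)}{w(Z)}.$$
Always $\Phi\le0$, and initially $\Phi=-N\ln|\mathcal Z|$.

In a doubling round, $z_i\in Y\subset Z_i$, so $\max_{Z_i}t_i=\max_Yt_i$. The doubled cap therefore contains some $b_j$. The total weight becomes at most $(1+1/(2N))W$, so $\Phi$ increases by at least $\ln2-1/2>1/6$.

In a deleting round, every cap of $Z_*$ has weight greater than $W/(2N)$. Let $f(z)\le1$ be the fraction of open tasks whose cap contains $z$. Then $\sum_zw(z)f(z)>W/(2N)$. Elements that are not useful contribute at most $W/(4N)$ to this sum. Thus weight at least $W/(4N)$ is deleted, and $\Phi$ increases by at least $1/4$.

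Closing rounds do not decrease $\Phi$, so there are at most $6N\ln|\mathcal Z|$ rounds of the other two kinds. Each closing round multiplies $|O|$ by at most $1-1/(4N)$. Hence at most $4N\ln|\mathcal T|$ of them can leave $O$ nonempty, and the procedure succeeds. ∎

### A.3 Environments near a known subspace

**Lemma A.2.** Given a subspace $V$ of dimension at most $n$, there is a staged objective on $O(Nn\log^2(1/\delta))$ policies whose maximizers satisfy
$$\operatorname{Reg}_K(A)\le R_N(K)+4\tau+13\delta,\qquad\text{where }\tau=\max_{x\in K}\operatorname{dist}(x,V).$$

*Proof.* Let $\mathcal Z$ be a $\delta$-net of the ball of radius $2$ in $V$, and let $\mathcal T$ be a $\delta$-net of the unit ball of $V^*$. By the volume bound, both can be chosen with at most $(1+4/\delta)^n$ elements. Let $q(x)$ be a nearest point of $\mathcal Z$ to $x$, with fixed tie-breaking, and put $Y=q(K)$. Composing a ranking of $\mathcal Z$ with $q$ turns a query into a stage with one policy.

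For $x\in K$ we have $\|x\|\le1$. Its nearest point in $V$ thus has norm at most $2$, and $\|x-q(x)\|\le\tau+\delta$.

Say that a task $r$ *matches* $t\in\mathcal T$ if $\|r|_V-t\|\le\delta$. Every task matches some $t$. By the Hahn–Banach theorem, every $t$ is matched by some task. Matching pairs satisfy $|r(x)-t(q(x))|\le\tau+3\delta$ on $K$. Therefore every tuple $A$ in $K$ has
$$|\operatorname{Reg}_K(A)-\operatorname{reg}_Y(q(A))|\le2\tau+6\delta.\tag{2}$$

Let $\rho$ be the least value of $\operatorname{reg}_Y$ over $N$-tuples. Starting from $[\ell,u]=[0,4]$, run Lemma A.1 with $\varepsilon=(\ell+u)/2$. Replace $u$ by $\varepsilon$ on success, and $\ell$ by $\varepsilon$ on failure. After each run, $\ell\le\rho$, and the answers collected so far have regret at most $u$. After $\lceil\log_2(4/\delta)\rceil$ runs their regret is at most $\rho+\delta$. Applying (2) to these answers and to an optimal $N$-tuple of $K$ gives the bound. ∎

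### A.4 Finding the subspace

The natural approach is to add the point farthest from the current span. Its known guarantees in general norms lose a polynomial factor (DeVore, Petrova and Wojtaszczyk 2013). We use a score based on martingale length, a way of measuring convex sets that comes from the theory of uniformly convex spaces (Pisier 1975).

Put $D=\lfloor128\ln N\rfloor+1$.

**Lemma A.3.** Given $h>0$ and a finite-dimensional subspace $V_0$, there is a staged objective with $6N$ blocks of $N$ policies that has the following property. Suppose that $K$ lies within distance $h$ of $V_0$, and that $R_N(K)\le h/(16D)$. Then for every maximizer $A$, the set $K$ lies within distance $h/2$ of $V_0+\operatorname{span}A$.

*Proof.* Put $\varepsilon=h/(16D)$, and let $|x|=\operatorname{dist}(x,V_0)$, which is a seminorm.

A *splitting chain of length $d$ ending in $B$* is a sequence of finitely valued random vectors $X_0,\dots,X_d$ in $E$, with $X_d\in B$, such that for all $i<d$,
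$$\big|\mathbb E[X_{i+1}-X_i\mid X_0,\dots,X_i]\big|\le\varepsilon\ \text{ almost surely},\qquad\mathbb E|X_{i+1}-X_i|\ge h/4.$$
For an $N$-tuple $B$ and a subspace $V\supset V_0$, define
$$s(B\mid V)=\max\Big\{d\le D:\ \text{some splitting chain of length $d$ ending in $B$ has }\ \mathbb E\operatorname{dist}(X_d,V)\ge\tfrac h2-d\varepsilon\Big\}.\tag{3}$$
Set $s(B\mid V)=-1$ if there is no such $d\ge0$. The earlier vectors of a chain need not be feasible, so the score does not depend on $K$.

Start with $V=V_0$. In each stage, maximize $s(B\mid V)$ over $B\in K^N$ and replace $V$ by $V'=V+\operatorname{span}B$.

*Step 1: tuples in $K$ have score less than $D$.* Consider a splitting chain of length $d\le D$ ending in $B\in K^N$. Let $p_i$ be the conditional law of $X_d$ given $X_0,\dots,X_i$, and let $m_i$ be its mean. Summing the conditional drifts gives $|m_i-X_i|\le D\varepsilon=h/16$. Hence
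$$\mathbb E|m_{i+1}-m_i|\ge h/8.$$
Every $b\in B$ has $|b|\le h$, so $|m_{i+1}-m_i|\le h\|p_{i+1}-p_i\|_1$. The inequalities of Pinsker and Jensen give
$$I(X_d;X_{i+1}\mid X_0,\dots,X_i)=\mathbb E\,\mathrm{KL}(p_{i+1}\,\|\,p_i)\ge\tfrac12\left(\tfrac18\right)^2=\tfrac1{128}.$$
By the chain rule, these terms sum to at most the entropy of $X_d$, which is at most $\ln N$. Thus $d\le128\ln N<D$.

*Step 2: a stage with nonnegative score makes progress.* Let $B^*$ attain $R_N(K)$. Suppose that the chosen block $B$ has score $d\ge0$, witnessed by $X_0,\dots,X_d$.

By (1), each value of $X_d$ is within $\varepsilon$ of a convex combination of $B^*$. Draw $X_{d+1}\in B^*$ with the corresponding weights. This step satisfies the drift condition. Distance to $V$ is convex and 1-Lipschitz, and $d+1\le D$ by Step 1, so
$$\mathbb E\operatorname{dist}(X_{d+1},V)\ge h/2-(d+1)\varepsilon\ge7h/16.$$

If $\mathbb E|X_{d+1}-X_d|\ge h/4$, then $s(B^*\mid V)\ge d+1$, which contradicts the maximality of $B$. Since $V'$ contains both $V_0$ and $X_d$, it follows that
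$$\mathbb E\operatorname{dist}(X_{d+1},V')\le\mathbb E|X_{d+1}-X_d|<h/4.$$
So for some $b\in B^*$, the distance to the current subspace drops by more than $3h/16>h/6$.

*Step 3: termination.* The sum $\sum_{b\in B^*}\operatorname{dist}(b,V)$ starts at most $Nh$, and none of its terms ever increases. By Step 2, one of the $6N$ stages must have maximal score $-1$. At that stage no point of $K$ is at distance $h/2$ or more from $V$, because such a point would give a chain of length zero. ∎

### A.5 Completing the proof

Part (b) is Lemma A.2 with $V=\operatorname{span}\mathcal P$, so that $\tau=0$, and with $\delta/13$ in place of $\delta$.

For (a), put $P=\lceil\log_2(1/\delta)\rceil$. Start from the subspace $\{0\}$, and run the stages of Lemma A.3 for $h=1,\frac12,\dots,2^{1-P}$ in turn. This uses $6N^2P$ policies and produces a subspace $V$ of at most that dimension.

If $R_N(K)\le h/(16D)$ at all these scales, then $K$ is within $\delta$ of $V$. Otherwise, consider the first scale at which the inequality fails. There $K$ is already within $h<16DR_N(K)$ of the current subspace, and later stages only enlarge it. In both cases
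$$\tau\le16DR_N(K)+\delta.$$
Append the stages of Lemma A.2 for $V$. In total there are $O(N^3\log^3(1/\delta))$ policies, and the regret is at most $(1+64D)R_N(K)+17\delta$. Replacing $\delta$ by $\delta/17$ proves (a).

For (c), replace Lemma A.3 by $16N$ stages with one policy each and score $\mathbf 1\{\operatorname{dist}(x,V)>h/2\}$. Suppose that $K$ is within $h$ of the initial subspace and that $R_N(K)\le h/4$. If the answer $x$ has score one, let $e$ be its normalized component orthogonal to $V$. By (1), some $b\in B^*$ has $\langle b,e\rangle>h/4$. Adding $x$ to $V$ therefore lowers $\sum_{b\in B^*}\operatorname{dist}(b,V)^2$ by more than $h^2/16$.

This sum starts at most $Nh^2$, so some stage has maximal score zero, and the distance is halved. The argument for (a) now gives $\dim V\le16NP$ and $\tau\le4R_N(K)+\delta$. Lemma A.2, with $\delta$ rescaled, proves (c). ∎

## Appendix B: Proofs of the lower bounds

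The first two proofs use only one property of $F$. A tuple that maximizes $F$ over a collection of tuples also maximizes it over any smaller collection that contains it.

### B.1 Proof of Theorem 4.2

The distributions on three fixed points form a triangle, which contains a scaled copy of any bounded planar set. All norms on the plane are equivalent. It therefore suffices to obtain an unbounded ratio in the Euclidean plane.

Fix $\Lambda\ge400$, and choose $m\ge2$ with $(1-1/\Lambda)^{m-1}\le1/\Lambda$. Let $\eta>0$ be sufficiently small in terms of $\Lambda$ and $m$. For $1\le j\le m$, put
$$x_j=\Lambda^{-j},\qquad y_j=\eta(1-1/\Lambda)^j,\qquad p_j=(x_j,y_j),$$
$$Q_j=[x_j/2,\,2x_j]\times[0,\,(1+1/\Lambda)y_j].$$

Let $\Delta$ be the triangle $\{(x,y):0\le y\le\eta^{3/4}\min(x,1-x)\}$, and let $G$ be the part of it where $\min(x,1-x)\le\sqrt\eta$. Points of $G$ have height at most $\eta^{5/4}$. For small $\eta$, the sets $G,Q_1,\dots,Q_m$ are disjoint subsets of $\Delta$. With indices taken cyclically, define
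$$K_j=\operatorname{conv}\big(G\cup\{p_j\}\cup Q_{j-1}\big)\subset\Delta.$$

*The optimum.* We claim that $R_3(K_j)\le5y_j/\Lambda$. Consider the triangle with vertices $(0,0)$, $(1,0)$ and $p_j$.

For $j\ge2$, the box $Q_{j-1}$ has height at most $(1+3/\Lambda)y_j$, and over its base the triangle has height at least $(1-2/\Lambda)y_j$. For $j=1$, the box $Q_m$ has height at most $2y_1/\Lambda$. Finally, $G$ is within $\eta^{5/4}$ of the triangle. Distance to a convex set is convex, so the claim follows.

*Good triples.* Call a triple in $K_j$ *good* if its regret there is at most $y_j/10$. We show that a good triple has two points in $G$ and one in $Q_j$.

To approximate $(0,0)$ and $(1,0)$, it must contain a point with abscissa at most $\eta$ and a point with abscissa at least $1-\eta$. Both lie in $G$. Let $(u,v)$ be the third point.

Some convex combination of the triple is within $y_j/10$ of $p_j$. If it gives weight $s$ to $(u,v)$, then for small $\eta$,
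$$sv\ge0.85\,y_j,\qquad su\le1.1\,x_j.$$
All heights in $K_j$ are at most $1.01y_j$. Hence $s\ge0.8$, $u\le2x_j$ and $v\ge0.85y_j$.

Write $(u,v)$ as a convex combination of $p_j$, a point of $Q_{j-1}$ and a point of $\operatorname{conv}G$.

- If $j=1$, the last two points have height at most $y_1/100$. So $p_1$ has weight at least $1/2$, which gives $u\ge x_1/2$. Also $v\le y_1$.
- If $j\ge2$, the point of $\operatorname{conv}G$ has weight at most $1/2$, and the other two have abscissa at least $x_j$. So $u\ge x_j/2$. The point of $Q_{j-1}$ has weight at most $2x_j/(x_{j-1}/2)=4/\Lambda$. So $v\le(1+12/\Lambda^2)y_j\le(1+1/\Lambda)y_j$.

In both cases $(u,v)\in Q_j$.

*The cycle.* A triple that is good in $K_j$ thus lies in $K_{j+1}$. It is not good there, because it has no point in $Q_{j+1}$.

Let $A$ maximize $F$ over $\bigcup_jK_j^3$. By the preceding paragraph, some $K_j$ contains $A$ and $A$ is not good in it. Then $A$ maximizes $F$ over $K_j^3$, and
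$$\operatorname{Reg}_{K_j}(A)>y_j/10\ge(\Lambda/50)\,R_3(K_j).$$
Since $\Lambda$ is arbitrary, the theorem follows. ∎

### B.2 Proof of Theorem 4.3

We first work in $\mathbb R^T$ with the sup norm. We construct a convex body in which any $M$ points are nearly generated by $N$ others, although no $M$ points approximate the body. Put
$$U_0=\Big\{a\in[0,\infty)^T:\ \sum_t(L^{a_t}-1)\le L^k\Big\}.$$
This set is compact and convex, and it contains every $ke_t$. Each $a\in U_0$ has $\|a\|_1\le L^k$ and $\|a\|_\infty\le k+1$.

For at most $L$ points $a^i\in U_0$, the coordinatewise expression
$$u=\big(\max_ia^i-1\big)_+\tag{4}$$
also belongs to $U_0$. This follows from the inequality $L^{(s-1)_+}-1\le(L^s-1)/L$ for $s\ge0$.

*Subtracting coordinates.* We use the polynomial designs of Nisan and Wigderson (1994). Choose a prime $p\in[\sqrt N/4,\sqrt N/2]$. For large $N$ we have $p^4\ge T$, so the coordinates can be labelled by distinct polynomials of degree at most three over $\mathbb F_p$.

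For $i,c\in\mathbb F_p$, let $g_{i,c}$ be the indicator vector of $\{t:t(i)=c\}$. The average $\bar g_t=p^{-1}\sum_ig_{i,t(i)}$ equals $1$ at coordinate $t$ and lies in $[0,3/p]$ at every other coordinate. Set
$$H=(k+1)L^k,\qquad G=\{0\}\cup\{-Hg_{i,c}:i,c\in\mathbb F_p\},\qquad U=\operatorname{conv}(U_0\cup G).$$

We claim that each point $a=a^i$ in (4) is within distance $3$ of $\operatorname{conv}(\{u\}\cup G)$. Put $u'=\frac{k}{k+1}u$ and $d=(u'-a)_+$. Then $u'\ge u-1\ge a-2$ and $\|d\|_1\le L^k$. The point
$$y=u'-\sum_td_t\bar g_t=\frac{k}{k+1}\,u+\frac1{k+1}\sum_t\frac{d_t}{L^k}\,(-H\bar g_t)$$
lies in $\operatorname{conv}(\{u\}\cup G)$. It differs from $u'-d=\min(u',a)$ by at most $3L^k/p\le1$ in each coordinate, for large $N$. Since $\min(u',a)$ is within $2$ of $a$, the claim follows.

*The environment.* Let $A$ maximize $F$ over $U^M$. Write its $i$th point as a convex combination of some $a^i\in U_0$ and a point of $\operatorname{conv}G$.

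Each $a^i$ has at most $L^k$ coordinates of size at least one, and $ML^k\le N^{3/2}/2<T$. Points of $G$ are nonpositive. So there is a coordinate $t$ at which every point of $A$ is less than one.

Split the $a^i$ into $\lceil M/L\rceil$ groups of size at most $L$. Let $B\subset U$ consist of the point (4) for each group, the set $G$, and $ke_t$. Then $|B|\le N/2+N/4+3\le N$.

Put $K=\operatorname{conv}(A\cup B)$. Since $K\subset U$, the tuple $A$ maximizes $F$ over $K^M$. The claim gives $R_N(K)\le3$, and coordinate $t$ gives $\operatorname{Reg}_K(A)\ge k-1$.

*Passing to Wasserstein distance.* The following embedding is the one behind the lifting theorem of Godefroy and Kalton (2003). Let $\sigma_t^0$ and $\sigma_t^1$ be the uniform distributions on the two faces of $[0,1]^T$ normal to coordinate $t$. Define
$$J(a)=\frac1{2T}\sum_t(\sigma_t^0+\sigma_t^1)+N^{-2}\sum_ta_t(\sigma_t^1-\sigma_t^0).$$
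Coordinates of points of $U$ are at most $H$ in absolute value, and $2TH\le N^2$ for large $N$. So $J$ maps $U$ to probability measures.

If $r$ is smooth and 1-Lipschitz for the sup metric, then $\sum_t|\partial_tr|\le1$, and
$$\sum_ta_t\int r\,d(\sigma_t^1-\sigma_t^0)=\int_{[0,1]^T}\sum_ta_t\,\partial_tr\le\|a\|_\infty.$$
Smoothing extends this bound to all 1-Lipschitz $r$, and a signed coordinate function attains it. Hence $W_1(J(a),J(b))=N^{-2}\|a-b\|_\infty$. Applying the construction to $F\circ J$ proves the theorem. ∎

### B.3 Proof of Theorem 4.4

Put $q=\lceil5/(4\varepsilon)\rceil$ and $\ell=\lfloor N/q\rfloor$. Then $5\le q\le3/(2\varepsilon)$. The hypothesis on $M$ gives $N\ge2q$, so $\ell\ge\max(2,N/(2q))$ and $M\le e^{\ell/(6q)}$.

Two uniformly random words in $[q]^\ell$ agree in more than $2\ell/q$ positions with probability at most $e^{-\ell/(3q)}$, by the Chernoff bound. A union bound gives words $c_1,\dots,c_M$ whose pairwise fractions of agreement satisfy $\alpha_{ij}\le2/q$.

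On the set of tags $\{*,1,\dots,M\}$, define a metric by
$$d(i,j)=3/q+\alpha_{ij}\quad(i\ne j),\qquad d(*,i)=5/(2q).$$
All nonzero distances lie in $[5/(2q),5/q]$, so the triangle inequality holds. Let
$$\mathcal X=([\ell]\times[q])\times\{*,1,\dots,M\},$$
where the distance between $(u,i)$ and $(u',j)$ is $\frac12(\mathbf 1\{u\ne u'\}+d(i,j))$.

For product measures, $W_1$ is the sum of the contributions of the two factors. Taking marginals gives one inequality, and a product coupling gives the other.

Let $\nu_i$ be uniform on $\{(s,c_i(s)):s\in[\ell]\}$. Put $x_i=\nu_i\otimes\delta_i$, and put $b_u=\delta_u\otimes\delta_*$ for $u\in[\ell]\times[q]$. Let $K$ be the convex hull of all these measures, and let $A=(x_1,\dots,x_M)$.

*Regrets.* There are at most $N$ measures $b_u$. Each $x_i$ is within $5/(4q)\le\varepsilon$ of $\nu_i\otimes\delta_*$, which is a mixture of them. So $R_N(K)\le\varepsilon$.

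For any fixed $u_0$, the reward $\frac12\mathbf 1\{u=u_0\}$ is 1-Lipschitz. It has value $1/2$ at $b_{u_0}$ and at most $1/(2\ell)$ at every $x_i$. So $\operatorname{Reg}_K(A)\ge1/4$.

*Maximality.* For $i\ne j$,
$$2W_1(x_i,x_j)=(1-\alpha_{ij})+(3/q+\alpha_{ij})=1+3/q.$$
Every other pair of generators has $2W_1\le1+5/(2q)$. By convexity, all pairs in $A$ realize the diameter of $K$. Thus $A$ maximizes every nondecreasing function of the distances. Its members have disjoint supports, so it also attains the largest possible mutual information, $\ln M$.

By convexity again, two mixtures of generators can realize the diameter only if they use disjoint subsets of $\{x_1,\dots,x_M\}$. Any $M$ points that pairwise realize it are therefore the $x_i$ in some order. This proves uniqueness for the minimum and for the sum. ∎
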